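# Tensor PCA with a nearly critical matrix as side information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spiked tensor model of order $k\ge3$, dimension $n$ and signal-to-noise ratio $\beta$, when a spiked Wigner matrix with the same spike and strength $\lambda$ is also observed. For $\lambda\le1$ the matrix alone yields no estimate correlated with the spike. We show that it can still lower the signal-to-noise ratio needed by efficient algorithms by a power of $n$.

A polynomial-time algorithm recovers the spike above $n^{(k-2)/4}(1-\lambda)^{k/4}$ when $1-\lambda\ge n^{-1/3}$, above $n^{(k-3)/6}$ when $|\lambda-1|\le n^{-1/3}$, and above $(\lambda-1)^{-(k-3)/2}$ beyond that window. We prove matching lower bounds, up to logarithms, for estimators that have low degree in the tensor and depend arbitrarily on the matrix.

For $k=3$ and $\lambda=1$ the statistical–computational gap closes exactly. Estimation is impossible for $\beta\le1$, and for $\beta>1$ the optimal squared correlation $1-\beta^{-2}$ is reached in polynomial time.

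## 1 Introduction

In the model of Montanari and Richard [MR14], a unit vector $v\in\mathbb R^n$ is estimated from a noisy copy of $v^{\otimes k}$. Maximum likelihood is accurate at a large constant signal-to-noise ratio $\beta$, whereas the best known efficient methods need $\beta$ of order $n^{(k-2)/4}$. To get around this barrier, [MR14] proposes the use of side information. In its last experiment, called simultaneous PCA, the side information is a matrix:
$$X=\beta\,v^{\otimes k}+Z,\qquad M=\lambda\,vv^{\mathsf T}+N .\tag{1}$$
Here $Z$ and $N$ are independent Gaussian noises, normalized in Section 1.1.

For fixed $\lambda>1$, the top eigenvector of $M$ is a warm start, and a large constant $\beta$ is again enough. For $\lambda\le1$, no function of $M$ has nonvanishing correlation with $v$. So the required $\beta$ appears to fall by a power of $n$ at a single value of $\lambda$. *How does this fall take place, and can a matrix that is useless by itself make tensor PCA easier?*

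Let $\lambda=\lambda_n\in[0,2]$, and define
$$\varepsilon=\max\big(|1-\lambda|,\,n^{-1/3}\big),\qquad 
\beta_*=\begin{cases}n^{(k-2)/4}\,\varepsilon^{k/4}&\text{if }\lambda\le1,\\ \varepsilon^{-(k-3)/2}&\text{if }\lambda\ge1.\end{cases}\tag{2}$$
The two expressions agree at $\lambda=1$, and $\beta_*\ge1$ always. Our results are as follows.

**Tractable estimators.** If $\beta/\beta_*\to\infty$, then $v$ can be estimated consistently in polynomial time (Theorem 2). Below its threshold, the matrix reduces the problem to ordinary tensor PCA in dimension about $n\varepsilon^3$.

**Low-degree estimators.** If $\beta$ is below $\beta_*$ by a polylogarithmic factor, then polynomials of logarithmic degree in $X$ fail, even with unlimited computation on $M$ (Theorem 4).

**Order three.** For $k=3$ and $\lambda=1$, the statistical and computational thresholds are both exactly $\beta=1$. Above this value a polynomial-time estimator is asymptotically optimal (Theorems 1 and 3).

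The table gives the required $\beta$, for $0<a<1/3$.

| Matrix | Unfolding | Top eigenvector, then power iteration (heuristic) | This paper |
|---|---|---|---|
| $\lambda=1-n^{-a}$ | $n^{(k-2)/4}$ | $n^{(k-2)(1-2a)/2}$ | $n^{(k-2-ak)/4}$ |
| $\lambda=1$ | $n^{(k-2)/4}$ | $n^{(k-2)/6}$ | $n^{(k-3)/6}$ |
| $\lambda=1+n^{-a}$ | $n^{(k-2)/4}$ | $n^{a(k-2)/2}$ | $n^{a(k-3)/2}$ |

The heuristic column applies the rule $\beta|\langle u,v\rangle|^{k-2}\gtrsim1$ of [MR14] to the top eigenvector $u$. It is not used below. All proofs are in the appendices.

### 1.1 Notations

The order $k$ is fixed, $n\to\infty$, and $L=\log n$. The vector $v$ is uniform on the unit sphere, and $\lambda,\beta$ are known. Algorithms may be randomized, and running time counts arithmetic operations. "With high probability" (w.h.p.) means with probability tending to one. Constants $c,C>0$ do not depend on $n$.

We write $\mathrm{Sym}^j(U)$ for the symmetric tensors of order $j$ over a subspace $U$, with the Euclidean inner product and norm $|\cdot|$. Operator norms are written $\|\cdot\|$. The contraction of $X$ with a tensor $A$ of lower order is $X[A]$.

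An *observation of order $j$ and strength $b$* is $b\,v^{\otimes j}$ plus an independent centered Gaussian element of $\mathrm{Sym}^j(\mathbb R^n)$ with covariance $(j/n)\,\mathrm{Id}$. This is the normalization of [MR14]. In (1), $X$ has order $k$ and strength $\beta$, while $M$ has order $2$ and strength $\lambda$.

Given subspaces $U_t$, we let $P_t$ be the orthogonal projection onto $U_t^\perp$.

## 2 Ideal estimation

We first record the benchmark for $k=3$ at the critical point.

**Theorem 1.** *Let $k=3$ and $\lambda\to1$, and fix $\beta>0$. Every unit-norm estimator $\hat v(M,X)$ satisfies*
$$\limsup_{n\to\infty}\ \mathbb E\langle\hat v,v\rangle^2\le(1-\beta^{-2})_+ .$$

This value is not new. It is the case $\lambda=1$ of the replica-symmetric formula proved for a Gaussian prior by Sarao Mannelli et al. [SBC+20]. Appendix E gives a short proof in our setting.

### 2.1 Historical background

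The spectral transition at $\lambda=1$, and its window of width $n^{-1/3}$, go back to [BBP05]. For real symmetric matrices see [BV13].

For the tensor alone, unfolding works at order $n^{(k-2)/4}$, as conjectured in [MR14] and proved in [HSS15, ZT15, BHH21]. More polynomial time improves the constant [KX25, Li25], and low-degree bounds indicate that the exponent is optimal [KWB19, KMW24, FS26].

The closest earlier work is [SBC+20], which gives the phase diagram of (1) for fixed $\lambda$ and $\beta$. For $k=3$, the line $\lambda=1$ separates its easy phase from its hard phase. The paper [TMZK25] treats a related asymmetric model, also at fixed strengths, by contracting the tensor with an estimate taken from the matrix. These analyses track correlations of order one. The exponents in (2) are decided at correlations that vanish polynomially in $n$.

## 3 Tensor unfolding on a Krylov space

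### 3.1 Reducing the dimension

Suppose $\lambda\le1$, and take $\omega\to\infty$ with $\omega\varepsilon\to0$. Set
$$T=\lceil1/(\omega\varepsilon)\rceil,\qquad B=\lceil\omega^2n\varepsilon^3\rceil,\qquad\sigma=\sqrt{BT/n}\sim\sqrt\omega\,\varepsilon .$$
We run $T$ steps of the block Lanczos method. Start from an $n\times B$ matrix $Y_0$ with independent $\mathsf N(0,1/n)$ entries, and put
$$Q_{t+1}=Y_t(Y_t^{\mathsf T}Y_t)^{-1/2}\quad(t\ge0),\qquad Y_t=P_tMQ_t\quad(t\ge1),$$
where $U_t$ is spanned by the columns of $Q_1,\dots,Q_t$. The matrix $W=T^{-1/2}\sum_{t\le T}Q_t$ has orthonormal columns.

**Lemma 3.1.** *W.h.p. $|v-P_Tv|^2\le10\varepsilon$. Moreover,*
$$|W^{\mathsf T}v|^2=\big(\tfrac13+o_P(1)\big)\varepsilon,\qquad B^{-1/2}\|Q_T^{\mathsf T}v\|_{\ell_1}=\big(\sqrt{2/\pi}+o_P(1)\big)\sigma .$$

Thus a subspace of dimension about $n\varepsilon^3$ holds a fraction of order $\varepsilon$ of the signal. A random subspace of that dimension would hold $\varepsilon^3$. The restriction of $X$ to this subspace is an ordinary spiked tensor, of strength about $\beta\varepsilon^{(k-3)/2}$. Unfolding it succeeds when this strength exceeds $(n\varepsilon^3)^{(k-2)/4}$, which is the first case of (2).

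### 3.2 The estimator

**Theorem 2.** *Let $k\ge3$ and $\lambda\in[0,2]$. If $\beta/\beta_*\to\infty$, a polynomial-time algorithm returns a unit vector $\hat v$ with $|\langle\hat v,v\rangle|\to1$ in probability.*

The algorithm has three steps.

1. Find a unit vector $u$ with $\langle u,v\rangle^2\ge\varepsilon/4$. For $\lambda\le1$, unfold the restricted tensor. Above the window, take the top eigenvector of $M$.
2. Contract $X$ with $u^{\otimes(k-3)}$. This gives a tensor of order three and strength about $\beta\varepsilon^{(k-3)/2}$. Use it *together with $M$* to raise the correlation to a constant.
3. Apply one step of power iteration.

The second case of (2) comes from Step 2, to which we now turn.

## 4 Message passing at the critical point

### 4.1 A stable iteration

Let $k=3$. Start from a subspace $U_0$ and a unit vector $u_1\perp U_0$. Given $b>0$ and deterministic weights $c_t>0$, define
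$$U_t=U_0+\mathrm{span}(u_1,\dots,u_t),\qquad m_t=\sum_{j\le t}c_ju_j,\qquad q_t=\sum_{j\le t}c_j^2 ,$$
with $m_0=0$ and $q_0=0$. The next unit vector is
$$u_{t+1}\ \propto\ P_t\Big(Mu_t+\frac b{c_t}\,X\big[m_t^{\otimes2}-m_{t-1}^{\otimes2}\big]\Big).\tag{3}$$

Write $a_t=\langle u_t,v\rangle$ and take $b=\lambda=1$. To leading order, a step multiplies $a_t$ by $1+\sum_{j\le t}(2\beta c_ja_j-c_j^2-a_j^2)$. If $a_j=Rc_j$ for all $j$, this factor is $1+(2\beta R-1-R^2)q_t$. The best ratio, $R=\beta$, gives growth exactly when $\beta>1$.

At that ratio, however, nothing pulls $a_t/c_t$ back after a downward fluctuation, and we need nearly $n^{1/3}$ steps. We therefore give up half of the growth rate and choose
$$b=1,\quad\kappa=\frac{\beta^2-1}2,\quad R=\beta+\sqrt\kappa,\quad c_1=\frac\gamma R,\quad c_{t+1}=c_t(1+\kappa q_t),\tag{4}$$
where $\gamma$ is the initial correlation. With this choice $\log(a_t/Rc_t)$ moves like a particle in a potential well.

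We use two initializations.

* **(a)** $U_0=\{0\}$ and $u_1=y/|y|$, where $y$ is an observation of order one and strength $\gamma$.
* **(b)** $U_0$ is spanned by the Lanczos blocks $Q_1,\dots,Q_{T-1}$, $u_1=B^{-1/2}Q_T\,\mathrm{sign}(Q_T^{\mathsf T}v)$, and $\gamma=\sqrt{2/\pi}\,\sigma$.

**Proposition 4.1.** *Let $k=3$ and $\lambda\le1$, and fix $\beta>1$. Suppose $\gamma\to0$ and $\gamma/\varepsilon\to\infty$. There are $\delta=\delta(\beta)>0$ and a deterministic time $t_*=O(1/\gamma)$ such that, from either initialization, the iteration (3)–(4) satisfies $\langle m_{t_*},v\rangle\ge\delta\,|m_{t_*}|$ w.h.p.*

### 4.2 The gap closes for order three

Initialization (b) depends on $v$ only through $B$ signs, which can be enumerated. At $\lambda=1$, the number $B$ may grow arbitrarily slowly.

**Theorem 3.** *Let $k=3$, $\lambda\le1$ and $\lambda\to1$. Fix $\beta>1$ and $\eta>0$, and let $B_n/(n\varepsilon^3)\to\infty$. An algorithm with running time $2^{B_n}n^{O(1)}$ returns a unit vector $\hat v$ such that, w.h.p.,*
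$$\langle\hat v,v\rangle\ge\sqrt{1-\beta^{-2}}-\eta .$$
*In particular, the time can be taken polynomial at $\lambda=1$, and whenever $1-\lambda=o((\log n/n)^{1/3})$.*

By Theorem 1, neither the condition $\beta>1$ nor the correlation can be improved.

### 4.3 Related work

Iteration (3) is an orthogonalized form of incremental message passing, which was developed for spin glass optimization [EMS21]. Its analysis rests on Gaussian conditioning [Bol14, BM11]. Li, Fan and Wei [LFW23] analyze message passing from a random start in a spiked matrix, for $\lambda-1\gtrsim n^{-1/9}\log n$. They observe that the early correlations follow a noisy linear recursion, and Lemma 3.1 is a block version of this at criticality. The energy used to prove Proposition 4.1 is a discrete form of Sonin's function [Sze39, §7.31].

## 5 Low-degree estimators

Our algorithm uses polynomials of degree nearly $n^{1/3}$ in $M$. A relevant lower bound must therefore leave the dependence on $M$ unrestricted.

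**Theorem 4.** *Let $k\ge3$, $0\le\lambda\le1+(\log n)^{-3}$ and $D=D_n\ge1$. Suppose*
$$\beta\le\frac{\beta_*}{D^{\max(2,\,k-2)/4}\,(\log n)^{k}} .$$
*Let $f(M,X)\in\mathbb R^{n\times n}$ be a polynomial of degree at most $D$ in $X$, whose coefficients are arbitrary measurable functions of $M$. Then*
$$\mathbb E\,|f-vv^{\mathsf T}|^2\ge1-o(1).$$

The estimator $f=0$ has error $1$. Thus the exponents in the last column of the table are also barriers for this class. For $k=3$, fixed $\beta$ and $1-\lambda\ge n^{-1/3+\delta}$, even degree $n^\delta$ fails, which matches the window in Theorem 3.

This criterion of hardness is that of [SW22]. As usual, it is evidence against efficient algorithms and does not rule all of them out. We also do not claim that our own algorithms have low degree in $X$.

The proof reveals part of $v$, along an adaptively chosen subspace, until the rest of the matrix is subcritical. It then applies a second moment bound. The idea of conditioning on an iteration before taking second moments is Bolthausen's [Bol18].

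## A Gaussian conditioning and three reductions

### A.1 Explorations

For a subspace $U$, let
$$V_j(U)=\mathrm{span}\{\mathrm{Sym}(x\otimes A):\ x\in\mathbb R^n,\ A\in\mathrm{Sym}^{j-1}(U)\}.$$
The projection of $X$ on $V_k(U)$ determines $X[A]$ for all $A\in\mathrm{Sym}^{k-1}(U)$.

An *exploration* is a sequence of random subspaces $\{0\}=U_0\subset U_1\subset\cdots$ in which $U_t$ is $\mathcal F_{t-1}$-measurable. Here $\mathcal F_0$ is generated by $v$ and by auxiliary randomness independent of $(N,Z)$. The field $\mathcal F_t$ adds to $\mathcal F_{t-1}$ the projections of $N$ and $Z$ on $V_2(U_t)$ and $V_k(U_t)$.

The Lanczos method and iteration (3) are explorations. Under initialization (b), the second continues the first, and we shift the time index.

**Lemma A.1.** *Given $\mathcal F_t$, the components of $N$ and $Z$ orthogonal to $V_2(U_t)$ and $V_k(U_t)$ are independent centered Gaussians with covariances $(2/n)\mathrm{Id}$ and $(k/n)\mathrm{Id}$.*

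*Further, let $x\in U_t\ominus U_{t-1}$ and $A\in\mathrm{Sym}^{k-1}(U_t)\ominus\mathrm{Sym}^{k-1}(U_{t-1})$ be $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$,*
$$P_t(Nx+Z[A])\sim\mathsf N\big(0,(|x|^2+|A|^2)P_t/n\big),$$
*and orthogonal vectors $x$ give independent vectors $P_tNx$.*

*Proof.* The first claim follows by induction, since an isotropic Gaussian has independent projections on orthogonal subspaces.

For $w\perp U_t$, the tensor $\mathrm{Sym}(w\otimes A)$ has squared norm $|w|^2|A|^2/k$. Its inner product with $\mathrm{Sym}(x'\otimes A')$, for $A'\in\mathrm{Sym}^{k-1}(U_{t-1})$, is $\langle w,x'\rangle\langle A,A'\rangle/k=0$. The same computation applies to $N$. The second claim now follows from the first at time $t-1$. ∎

Suppose $u_{t+1}\propto\theta_tP_tv+z_t$, where $\theta_t$ is $\mathcal F_{t-1}$-measurable and $z_t\sim\mathsf N(0,P_t/n)$ given $\mathcal F_{t-1}$. With $r_t=|P_tv|$ and $d_t=\dim U_t$, we have exactly
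$$\langle u_{t+1},v\rangle=\frac{\theta_tr_t^2+r_tg_t/\sqrt n}{\nu_t},\qquad\nu_t^2=\Big(\theta_tr_t+\frac{g_t}{\sqrt n}\Big)^2+\frac{\chi_t}n .\tag{5}$$
Given $\mathcal F_{t-1}$, the variable $g_t$ is standard normal and $\chi_t$ is chi-squared with $n-d_t-1$ degrees of freedom.

Call step $t$ *regular* if $|g_t|\le C\sqrt L$ and $|\chi_t/n-1|\le d_t/n+C\sqrt{L/n}$. For large $C$, w.h.p. all steps are regular.

We also use a standard bound [DS01]. If $G$ is an $m\times B$ standard Gaussian matrix, then with probability at least $1-2e^{-s}$,
$$\|G^{\mathsf T}G-mI\|\le C\big(\sqrt{m(B+s)}+B+s\big).\tag{6}$$

### A.2 Reductions

**Splitting.** An observation of strength $b$ can be turned into copies of strengths $b_1,\dots,b_r$ with independent noises, whenever $\sum b_i^2\le b^2$. To do so, append pure noise tensors and apply an orthogonal transformation to the list. In particular, strengths can be lowered.

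**Advice.** Reserve a copy $X^\circ$ of order $k$, with strength bounded away from zero. Consider a procedure that outputs a unit vector using $o(n)$ bits of advice. The advice may depend on $v$ and on everything else except the noise in $X^\circ$.

Run the procedure on every advice string, with arbitrary output where it is undefined. Keep the output $\hat v$ that maximizes $\langle X^\circ,\hat v^{\otimes k}\rangle$. The noise in these $e^{o(n)}$ scores is uniformly $o_P(1)$. Hence
$$\langle\hat v,v\rangle^k\ge\langle u,v\rangle^k-o_P(1),$$
where $u$ is the output under the correct advice. It therefore suffices to analyze that one run.

**Contraction.** Let $X'$ be an unused copy of order $k$ and strength $b\le n^{O(1)}$. Let $u$ be a unit vector computed from other data. Suppose that $1\le j\le k$ and that a deterministic $\tau\ge0$ satisfies, w.h.p.,
$$\tau\le\sqrt{j/k}\;b\,|\langle u,v\rangle|^{k-j}.$$
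Then $O(\log n)$ bits of advice produce an observation of order $j$ and strength $\tau$ whose noise is independent of all the other data, up to an error $o(1)$ in total variation.

Indeed, $X'[u^{\otimes(k-j)}]$ equals $b\langle u,v\rangle^{k-j}v^{\otimes j}$ plus Gaussian noise with a known covariance $\Sigma\preceq(k/n)\mathrm{Id}$. The advice specifies a number $\alpha$ with $\alpha^2\le j/k$ and $|\alpha b\langle u,v\rangle^{k-j}-\tau|\le1/n$. Multiply by $\alpha$ and add noise with covariance $(j/n)\mathrm{Id}-\alpha^2\Sigma$. Given $v$ and the other data, the result is within $O(n^{-1/2})$ of the desired law in total variation.

After a contraction we may therefore explore $M$ again from the start, even though $u$ depended on $M$.

## B Block Lanczos: Proof of Lemma 3.1

Let $a_t=Q_t^{\mathsf T}v\in\mathbb R^B$ and $a_0=0$. By Lemma A.1, $Y_t=\lambda(P_tv)a_t^{\mathsf T}+G_t$, where the columns of $G_t$ are conditionally independent $\mathsf N(0,P_t/n)$ vectors. Write $G_t^{\mathsf T}v=r_tg_t/\sqrt n$. The $g_t$ are independent $\mathsf N(0,I_B)$ vectors, and
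$$a_{t+1}=(Y_t^{\mathsf T}Y_t)^{-1/2}\big(\lambda r_t^2a_t+r_tg_t/\sqrt n\big).$$

Put $S_t=n^{-1/2}\sum_{j<t}g_j$ and $\zeta=\sqrt{(B+L)/n}$. The choice of parameters gives
$$B,T\to\infty,\qquad T\sigma^2\sim\varepsilon,\qquad\zeta=O(\sigma),\qquad T(\varepsilon+\zeta)\to0 .$$
By Lévy's maximal inequality, chi-squared tail bounds and (6), w.h.p. the following hold for all $t\le T$:
$$|S_t|\le2\sigma,\qquad|g_t|/\sqrt n\le C\zeta,\qquad\|G_t^{\mathsf T}G_t-I\|\le C(\zeta+\sigma^2).$$

Suppose $|a_j|\le3\sigma$ for $j\le t$. Then $1-r_t^2=\sum_{j\le t}|a_j|^2\le10\varepsilon$ and $\|Y_t^{\mathsf T}Y_t-I\|\le C(\zeta+\sigma^2)$. Therefore
$$|a_{t+1}-a_t-g_t/\sqrt n|\le C(\varepsilon+\zeta)\sigma .$$
These errors sum to $o(\sigma)$. By induction, $\max_{t\le T}|a_t-S_t|=o(\sigma)$ and $1-r_T^2\le10\varepsilon$.

The coordinates of $S_T$ are i.i.d. $\mathsf N(0,T/n)$. Those of $T^{-1/2}\sum_{t\le T}S_t$ are i.i.d. centered Gaussians of variance $(1+o(1))T^2/(3n)$. Both limits follow from the law of large numbers. ∎

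## C Message passing: Proof of Proposition 4.1

Let $\rho_t=\langle m_t,v\rangle$. The tensor $(m_t^{\otimes2}-m_{t-1}^{\otimes2})/c_t$ is orthogonal to $\mathrm{Sym}^2(U_{t-1})$. It has squared norm $q_t+q_{t-1}$, and its inner product with $v^{\otimes2}$ is $a_t(\rho_t+\rho_{t-1})$. By Lemma A.1, iteration (3) obeys (5) with
$$\theta_t=a_t\,\frac{\lambda+b\beta(\rho_t+\rho_{t-1})}{\sqrt{1+b^2(q_t+q_{t-1})}},\qquad r_t^2=1-s_0-\sum_{j\le t}a_j^2,\tag{7}$$
where $s_0=|v-P_0v|^2$. This holds for any $b$ and any weights.

Now use the choice (4), and put $\varepsilon_0=1-\lambda+s_0$. Both initializations satisfy
$$d_0=O(n\gamma^2),\qquad\varepsilon_0=o_P(\gamma),\qquad a_1=(1+o_P(1))\gamma .$$
For (b) this is Lemma 3.1. We work on the event $\varepsilon_0\le c_1$. Note that $n\gamma^3\to\infty$.

**The weights.** Let $t_*$ be the first $t$ with $q_t\ge\delta_0$, for a small constant $\delta_0$ chosen below. The constants $C$ will not depend on $\delta_0$. Since
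$$c_{t+1}^2-c_t^2\ge2\kappa q_tc_t^2\ge\kappa(q_t^2-q_{t-1}^2),$$
we have $c_{t+1}^2\ge c_1^2+\kappa q_t^2$. Hence $q_t\le Cc_t$ for $t<t_*$. Also, $q_t$ reaches $\gamma$ in $O(1/\gamma)$ steps, and doubles from any value $q$ in $O(1/q)$ steps. So $t_*=O(1/\gamma)$.

**The equation of motion.** Write $a_t=Rc_te^{\ell_t}$. Define a potential by $V(0)=0$ and
$$V'(\ell)=R^2e^{2\ell}-2\beta Re^\ell+1+\kappa .$$
Then $V'(0)=0$ and $V''(0)=2R(R-\beta)>0$. Fix $\ell_*>0$ such that $V(\ell)\ge c\ell^2$ on $[-2\ell_*,2\ell_*]$. Let $\tau$ be the minimum of $t_*$ and the first time at which $|\ell_t|\le\ell_*$ fails.

For $t<\tau$ and small $\delta_0$, we have $\theta_t\asymp c_t$ and $r_t\ge1/2$. Set $\xi_t=g_t/(\sqrt n\,\theta_tr_t)$, which is $o(1)$ at regular steps. Then (5) reads $a_{t+1}=\theta_tr_t^2(1+\xi_t)/\nu_t$. Taking logarithms and using (7), we get at regular steps
$$\ell_{t+1}-\ell_t=p_t+\xi_t+e_t ,$$
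where
$$p_t=-\varepsilon_0+2\beta\rho_t-(1+\kappa)q_t-\sum_{j\le t}a_j^2=-\varepsilon_0-\sum_{j\le t}c_j^2\,V'(\ell_j),$$
$$|e_t|\le C\big(c_t^2+\xi_t^2+d_t/n+\sqrt{L/n}\big).$$
Here the second-order terms $\varepsilon_0^2+q_t^2$ have been bounded by $Cc_t^2$. Likewise $|p_t|\le\varepsilon_0+Cq_t\le Cc_t$. For small $\delta_0$ and large $n$, each step changes $\ell_t$ by at most $\ell_*$.

**The energy.** Put $H_t=V(\ell_t)+p_{t-1}^2/(2c_t^2)$, with $p_0=-\varepsilon_0$. Then $H_1=o_P(1)$. Since $p_{t-1}=p_t+c_t^2V'(\ell_t)$ and $c_t$ is increasing,
$$\frac{p_t^2}{2c_{t+1}^2}\le\frac{p_{t-1}^2}{2c_t^2}-p_tV'(\ell_t).$$
Add to this the Taylor expansion of $V(\ell_{t+1})$ around $\ell_t$. The terms $p_tV'(\ell_t)$ cancel, leaving
$$H_{t+1}\le H_t+V'(\ell_t)\,\xi_t+C\big(c_t^2+\xi_t^2+d_t/n+\sqrt{L/n}\big).$$

We sum over $t<\tau$ and bound the terms separately.

* The sum of $c_t^2$ is at most $\delta_0$.
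* The sum of $\xi_t^2$ has mean $O(t_*/(n\gamma^2))=o(1)$.
* The sum of $V'(\ell_t)\xi_t$ is a stopped martingale, with variance of the same order.
* The remaining terms sum to $O\big(\gamma+1/(n\gamma^2)+\sqrt{L/n}/\gamma\big)=o(1)$.

Thus $c\ell_\tau^2\le H_\tau\le C\delta_0+o_P(1)$. Choose $\delta_0$ with $C\delta_0<c\ell_*^2$. Then w.h.p. $\tau=t_*$ and $|\ell_t|\le\ell_*$ for all $t\le t_*$. It follows that $\rho_{t_*}/\sqrt{q_{t_*}}\ge Re^{-\ell_*}\sqrt{\delta_0}$. ∎

## D Tractable estimators: Proof of Theorems 2 and 3

### D.1 Proof of Theorem 2

Let $K=\beta/\beta_*$. By splitting, we may assume $K\le n$. Split $X$ into five copies of strength $\beta/\sqrt5$, and reserve one as $X^\circ$. Set $\omega=\min(K^{1/k},\varepsilon^{-1/2})$.

The algorithm runs each of the cases below and lets $X^\circ$ choose among the results, so we may argue along subsequences. If $0\le\lambda-1=O(n^{-1/3})$, lower the strength of $M$ to $1$. This changes $\beta_*$ by a bounded factor. We may thus assume that either $\lambda\le1$ or $n^{1/3}(\lambda-1)\to\infty$. We may also assume that $\varepsilon$ either tends to zero or is bounded below.

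**Step 1, for $\lambda\le1$.** If $\varepsilon\to0$, take $W$ from Lemma 3.1. Otherwise take $W=I$ and $B=n$.

Apply $W^{\mathsf T}$ to every index of one copy of $X$, and multiply by $\sqrt{n/k}$. Add standard Gaussian noise on the orthogonal complement of the symmetric tensors. The result is $\theta w^{\otimes k}$ plus i.i.d. standard Gaussian entries, where
$$w=\frac{W^{\mathsf T}v}{|W^{\mathsf T}v|},\qquad\theta=\beta\sqrt{\frac n{5k}}\;|W^{\mathsf T}v|^k .$$
By (2) and Lemma 3.1, w.h.p. $\theta/B^{k/4}\ge cK\omega^{-k/2}\ge c\sqrt K$.

Let $Y$ be the $B\times B^{k-1}$ unfolding of this tensor. By (6),
$$\|YY^{\mathsf T}-B^{k-1}I-\theta^2ww^{\mathsf T}\|=O_P(\theta\sqrt B+B^{k/2})=o_P(\theta^2).$$
So the top eigenvector $\hat w$ of $YY^{\mathsf T}$ satisfies $|\langle\hat w,w\rangle|\to1$. The vector $u=W\hat w$ has $\langle u,v\rangle^2\ge\varepsilon/4$ w.h.p.

**Step 1, above the window.** Now $\lambda=1+\varepsilon$ and $n\varepsilon^3\to\infty$. We use two known facts.

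* In a suitable orthonormal basis starting with $v$, the matrix $N$ is tridiagonal. Its entries $N_{jj}\sim\mathsf N(0,2/n)$ and $N_{j,j+1}\ge0$ are independent, and $nN_{j,j+1}^2$ is chi-squared with $n-j$ degrees of freedom [DE02].
* The largest eigenvalue of $vv^{\mathsf T}+N$ is $2+O_P(n^{-2/3})$ [BV13].

In that basis, let $\phi$ be the unit vector with $\phi_j\propto\lambda^{-j}$. Then $\sum_jj\phi_j^2=O(1/\varepsilon)$ and $\sum_j\phi_j^4=O(\varepsilon)$. So $\phi^{\mathsf T}M\phi$ has mean $\lambda+\lambda^{-1}+O(1/(n\varepsilon))$ and variance $O(\varepsilon/n)$. Hence the largest eigenvalue of $M$ is at least $2+\varepsilon^2/2-o_P(\varepsilon^2)$. Its eigenvector $u$ satisfies
$$\varepsilon\langle u,v\rangle^2=u^{\mathsf T}Mu-u^{\mathsf T}(vv^{\mathsf T}+N)u\ge\varepsilon^2/2-o_P(\varepsilon^2).$$
Again $\langle u,v\rangle^2\ge\varepsilon/4$ w.h.p.

**Step 2.** If $\varepsilon$ is bounded below, skip this step. Otherwise, note that $\beta\varepsilon^{(k-3)/2}\ge K$ in both cases of (2). Contracting two further copies with $u$ therefore gives an observation of order three and strength $2$, and an observation of order one and strength $\gamma=\sqrt\omega\,\varepsilon$.

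If $\lambda>1$, lower the strength of $M$ to $1$. Proposition 4.1 with initialization (a) now gives a new unit vector $u$ with $\langle u,v\rangle\ge\delta(2)$ w.h.p.

**Step 3.** Apply the last copy to $u^{\otimes(k-1)}$. The result is $(\beta/\sqrt5)\langle u,v\rangle^{k-1}v$ plus noise of norm $O_P(1)$. Since $\beta\to\infty$, its direction is a consistent estimate of $\pm v$.

Only $O(\log n)$ bits of advice were used, so the running time is polynomial. ∎

### D.2 Proof of Theorem 3

Split $X$ into a copy $X_1$ of strength $\beta_1\in(1,\beta)$ and two copies $X_2,X^\circ$ of fixed positive strength. Run the Lanczos method with $\omega=\min\big(\sqrt{B_n/(n\varepsilon^3)},\,\varepsilon^{-1/2}\big)$. Then $B\le B_n+1$ and $B=o(n)$.

Take the $B$ signs in initialization (b) as advice. Proposition 4.1, applied to $(M,X_1)$, gives a vector with constant correlation. Contracting $X_2$ with this vector gives an observation $y$ of order one and fixed strength $\gamma>0$.

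Now restart (3) on $(M,X_1)$, from initialization (a), with different parameters. Let $b=\beta_1$ and $\psi(q)=q+\beta_1^2q^2$, and define
$$q_0=0,\qquad\frac1{1-q_{t+1}}=1+\gamma^2+\psi(q_t),\qquad c_t=\sqrt{q_t-q_{t-1}} .$$

We claim that $a_t\to c_t$ in probability for each fixed $t$. This is clear for $t=1$. If it holds up to time $t$, then (7) gives $r_t^2\to1-q_t$ and $\theta_t\to\sqrt{\psi(q_t)-\psi(q_{t-1})}$. By (5), $a_{t+1}>0$ w.h.p., and
$$r_{t+1}^{-2}=r_t^{-2}+\theta_t^2+o_P(1)\to(1-q_{t+1})^{-1}.$$
This proves the claim, and hence $\langle m_t,v\rangle/|m_t|\to\sqrt{q_t}$.

The sequence $q_t$ increases to a limit $q$ with $q/(1-q)>\psi(q)$, that is, $q>1-\beta_1^{-2}$. Take $\beta_1$ close to $\beta$ and $t$ a large constant. The advice has $B+O(\log n)$ bits, which gives the stated running time. ∎

## E Information theoretic bound: Proof of Theorem 1

We use the area argument of [DM14]. Write $x=\beta^2$ and $q(x)=(1-1/x)_+$. Let $E_n(x)$ be the minimum mean square error for estimating $v^{\otimes3}$ from $(M,X)$. It is nonincreasing in $x$.

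For $x>1$, Theorem 3 gives an estimator with $\langle\hat v,v\rangle\ge\sqrt{q(x)}-\eta$ w.h.p. (if $\lambda>1$, first lower it to $1$). This has two consequences.

First, the estimator $q(x)^{3/2}\hat v^{\otimes3}$ shows that $\limsup E_n(x)\le1-q(x)^3$. This bound is trivial for $x\le1$.

Second, if $\hat v$ were independent of $v$, the event $\langle\hat v,v\rangle\ge t>0$ would have probability at most $(1-t^2)^{(n-1)/2}$. By data processing, $\liminf I(v;M,X)/n\ge\frac12\log x$.

On the other hand, $I(v;M)\le n\lambda^2/4$. The I-MMSE identity [GSV05] states that $\frac d{dx}I(v;M,X)=\frac n6E_n(x)$. By Helly's theorem, every subsequence of $E_n$ has a further pointwise limit $E$. For such a limit and any $A>1$,
$$0\le\frac16\int_0^A(1-q^3-E)\,dx\le\frac14+\frac16\int_0^A(1-q^3)\,dx-\frac12\log A=\frac1{2A}-\frac1{12A^2}.$$
The first integrand is nonnegative. Letting $A\to\infty$ and using monotonicity, we get $E_n(x)\to1-q(x)^3$ for every $x>0$.

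Finally, let $\hat v$ be any estimator. An extra observation of order three and strength $\eta$ determines the sign of $\langle\hat v,v\rangle$ w.h.p., unless this correlation is $o(1)$. Therefore
$$E_n(\beta^2+\eta^2)\le1-\big(\mathbb E|\langle\hat v,v\rangle|^3\big)^2+o(1).$$
Let $n\to\infty$, then $\eta\to0$, and apply Jensen's inequality. ∎

## F Low-degree estimators: Proof of Theorem 4

We construct a subspace $U$ and a $\sigma$-field $\mathcal G$ of information given freely to the estimator. Write $v=m+w$ with $m\in U$ and $w\perp U$, and let $s=|m|^2$.

If $\lambda\le1-n^{-1/3}$, take $U=\{0\}$ and let $\mathcal G$ be generated by $M$. In this case set $T=\Delta_T=0$, let $\mathcal H_T$ be trivial, and go to Section F.2.

### F.1 Making the matrix subcritical

Suppose $\lambda>1-n^{-1/3}$. Then $\beta_*^2=\varepsilon^{3-k}$ and $\varepsilon\le L^{-3}$. Put $\gamma=L\varepsilon$.

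Let $y$ be an additional observation of order one and strength $\gamma$, and let $u_1=y/|y|$. Define an exploration by $U_t=\mathrm{span}(u_1,\dots,u_t)$ and
$$a_t=\langle u_t,v\rangle,\qquad m_t=\sum_{j\le t}a_ju_j,\qquad s_t=|m_t|^2,\qquad u_{t+1}=h_t/|h_t|,$$
$$h_t=P_t\Big(\lambda M(m_t-m_{t-1})+\beta X\big[m_t^{\otimes(k-1)}-m_{t-1}^{\otimes(k-1)}\big]\Big).$$
By Lemma A.1, formula (5) holds with $r_t^2=1-s_t$ and $\theta_t=\sqrt{\Delta_t}$, where
$$\Delta_t=\lambda^2(s_t-s_{t-1})+\beta^2\big(s_t^{k-1}-s_{t-1}^{k-1}\big).$$

Let $\mathcal H_t$ be generated by $y$, by $a_1,\dots,a_t$, and by the projections of $M$ and $X$ on $V_2(U_j)$ and $V_k(U_j)$ for $j<t$. It determines $u_1,\dots,u_t$.

**Lemma F.1.** *Given $\mathcal H_t$, the vector $P_tv$ is uniform on the sphere of radius $r_t$ in $U_t^\perp$.*

*Proof.* The likelihood of $y$ depends on $v$ only through $a_1$, which gives the case $t=1$.

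Assume the claim at time $t$, and write $w=P_tv$. The new tensor data are the projection of $X$ on $V_k(U_t)\ominus V_k(U_{t-1})$. By Lemma A.1 their noise is isotropic. Their mean is the orthogonal sum of an $\mathcal H_t$-measurable term and
$$k\beta\,\mathrm{Sym}\big(w\otimes(m_t^{\otimes(k-1)}-m_{t-1}^{\otimes(k-1)})\big),$$
whose norm depends on $w$ only through $|w|$. The same holds for the matrix data. So the likelihood of the new data is proportional to $e^{n\langle h_t,w\rangle}$. This depends on $w$ only through $a_{t+1}$, which proves the claim at time $t+1$. ∎

**Lemma F.2.** *For some deterministic $T=O(1/\varepsilon)$, w.h.p. $c\gamma\le s_T\le L\gamma$ and $\Delta_T\le1/(n\varepsilon)$.*

*Proof.* While $s_t\le L\gamma$, the bound on $\beta$ gives $\Delta_t=(1+O(\varepsilon))a_t^2$. At regular steps with $t=O(1/\varepsilon)$ we have $\nu_t\ge1-O(\varepsilon)$. If also $|a_t|\le2\gamma$, then $\nu_t=1+O(\varepsilon)$.

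*Growth.* Let $T_1=\lfloor c_0/\gamma\rfloor$, for a small constant $c_0$. We have $a_1=(1+o_P(1))\gamma$. As long as $t\le T_1$ and $a_j\in[\gamma/2,2\gamma]$ for all $j\le t$, a regular step gives
$$a_{t+1}=a_t+g_t/\sqrt n+O(\gamma^2).$$
The Gaussian partial sums are uniformly $O_P(\sqrt{T_1/n})=o_P(\gamma)$. So w.h.p. $a_t\in[\gamma/2,2\gamma]$ for all $t\le T_1$. On this event, $c_0\gamma/5\le s_{T_1}\le4c_0\gamma$.

*Decay.* For $t\ge T_1$, let $I_t$ indicate that this event holds, and that every step $j\in[T_1,t)$ is regular with $s_j\le L\gamma$. Then $I_t$ is $\mathcal F_{t-1}$-measurable. When $I_t=1$ we have $r_t^2\le1-c_0\gamma/5$. Since $\varepsilon=o(\gamma)$, formula (5) gives, for some $c'>0$,
$$\mathbb E[I_{t+1}a_{t+1}^2]\le(1-c'\gamma)\,\mathbb E[I_ta_t^2]+2/n .$$
Take $T=T_1+\lceil L/(c'\gamma)\rceil$. Using $n\gamma^3\ge L^3$, we obtain
$$\sum_{t=T_1}^T\mathbb E[I_ta_t^2]\le C\gamma,\qquad\mathbb E[I_Ta_T^2]\le\frac C{n\gamma}.$$

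Suppose the growth event holds, all steps are regular, and $s_t$ exceeds $L\gamma$ by time $T$. Then $\sum_tI_ta_t^2\ge(L-4c_0)\gamma$, which has probability $O(1/L)$ by Markov's inequality. So w.h.p. $I_T=1$ and $s_T\le L\gamma$. Markov's inequality applied to $I_Ta_T^2$ then gives $\Delta_T\le1/(n\varepsilon)$ w.h.p. ∎

Set $U=U_T$. Let $\mathcal G$ be generated by $\mathcal H_T$, by $M$, and by the projection of $X$ on $V_k(U)$.

### F.2 The posterior overlap

Let $v=m+w$ and $v'=m+w'$ be independent samples from the law of $v$ given $\mathcal G$. Write $\mathsf E$ for the average over these samples, and put $q=\langle w,w'\rangle$.

**Lemma F.3.** *W.h.p. $\mathsf E\,e^{n\varepsilon q^2/4}\le n^3$.*

*Proof.* Condition on $\mathcal H_T$, and on the event of Lemma F.2 when that lemma applies. The remaining data in $\mathcal G$ are Gaussian observations of $w$. Let $\mathbb Q_0$ be their law with the $w$-dependent part of the mean deleted. Let $\mathcal L$ be the likelihood ratio with respect to $\mathbb Q_0$, averaged over $w$.

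Put $J=\mathsf E\,e^{n\varepsilon q^2/4}$ and $\alpha=n(\lambda^2+\varepsilon/2)$. By Lemma F.1,
$$\mathbb E_{\mathbb Q_0}[\mathcal L^2J]=\mathbb E_{\rm unif}\exp\big(n\Delta_Tq+\alpha q^2/2\big),$$
where on the right $w,w'$ are independent and uniform on their sphere.

Under that law, $q$ is sub-Gaussian with variance proxy $\varsigma^2=(1-s)^2/(n-T)$. We have $1-\alpha\varsigma^2\ge\varepsilon/2$. When $U=\{0\}$ this is because $1-\lambda^2\ge\varepsilon$, and otherwise it is because $s\ge cL\varepsilon$. Writing $e^{\alpha q^2/2}=\mathbb E\,e^{\sqrt\alpha\,gq}$ with $g$ standard normal, we get
$$\mathbb E_{\mathbb Q_0}[\mathcal L^2J]\le(1-\alpha\varsigma^2)^{-1/2}\exp\frac{n^2\Delta_T^2\varsigma^2}{2(1-\alpha\varsigma^2)}\le C\varepsilon^{-1/2}\le n .$$
Since $\mathbb P(\mathcal L\le1/n)\le1/n$, it follows that
$$\mathbb P(J>n^3)\le1/n+n^{-2}\,\mathbb E_{\mathbb Q_0}[\mathcal L^2J]\le2/n .\qquad∎$$

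From now on we work on the $\mathcal G$-measurable event where these lemmas hold. On it, $s\le L^2\varepsilon$ and $s=o(1)$. Integrating the tail bound from Lemma F.3 gives
$$(\mathsf E\,|q|^{2p})^{1/p}\le\frac{CpL}{n\varepsilon}\qquad\text{for all }p\ge1.\tag{8}$$

### F.3 From the overlap to the estimation error

Let $\Pi$ be the projection onto $V_k(U)^\perp$. By Lemma A.1, given $\mathcal G$ and $v$, the tensor $\Pi X$ equals $\beta\Pi v^{\otimes k}$ plus isotropic noise. Call the law of this noise $\mathbb Q$. The estimator $f$ is a polynomial of degree at most $D$ in $\Pi X$, with $\mathcal G$-measurable coefficients.

Let $\Lambda_v^{(j)}$ be the Hermite component of degree $j$ of the likelihood ratio of $\Pi X$ given $v$, with respect to $\mathbb Q$. The standard Gaussian formula [KWB19] is $\mathbb E_{\mathbb Q}[\Lambda_v^{(j)}\Lambda_{v'}^{(j)}]=\Phi^j/j!$, where
$$\Phi=\frac{n\beta^2}k\langle\Pi v^{\otimes k},\Pi v'^{\otimes k}\rangle=\frac{n\beta^2}k\big[(s+q)^k-s^k-ks^{k-1}q\big].$$
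In particular, $|\Phi|\le Cn\beta^2(s^{k-2}q^2+|q|^k)$.

By (2) we always have $n\beta_*^2\le(n\varepsilon)^{k/2}$, and $\beta_*^2\varepsilon^{k-3}=1$ whenever $s\ne0$. So (8) and the assumption on $\beta$ give
$$\frac{\mathsf E|\Phi|^j}{j!}\le\big(\eta_n\,j^{k/2-1}\big)^j,\qquad\eta_n=C\Big(\frac\beta{\beta_*}\Big)^2L^{2k-3}\le\frac{C}{L^3D^{\max(1,\,k/2-1)}} .\tag{9}$$
Put $F^2=\mathbb E_{\mathbb Q}|f|^2$ and $\Lambda^{(j)}=\mathsf E\,\Lambda_v^{(j)}$.

**The norm of $f$.** Gaussian hypercontractivity [Jan97] states that $\|h\|_p\le(p-1)^{d/2}\|h\|_2$ for every polynomial $h$ of degree at most $d$ and every $p\ge2$. For $1\le j\le2D$, apply it to $\Lambda^{(j)}$ and to each entry of $f$. Hölder's inequality with exponents $1+2D/j$ and $1+j/(2D)$, followed by (9), gives
$$\big|\mathbb E_{\mathbb Q}[\,|f|^2\Lambda^{(j)}]\big|\le\Big(\frac{2D}j\Big)^{j/2}\Big(1+\frac jD\Big)^D\|\Lambda^{(j)}\|_2\,F^2\le\big(2e^2\eta_nDj^{k/2-2}\big)^{j/2}F^2 .$$
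The last expression is at most $(C/L^3)^{j/2}F^2$. The polynomial $|f|^2$ has degree at most $2D$, and $\Lambda^{(0)}=1$. Summing over $j$ yields
$$\mathbb E[\,|f|^2\mid\mathcal G]=(1+o(1))F^2 .$$

**The correlation of $f$.** By the Cauchy–Schwarz inequality, (8) and (9),
$$\mathbb E[\langle f,vv^{\mathsf T}\rangle\mid\mathcal G]^2\le F^2\,\mathsf E\Big[\langle v,v'\rangle^2\sum_{j=0}^D\frac{\Phi^j}{j!}\Big]\le F^2\Big(\mathsf E(s+q)^2+\sum_{j\ge1}(C/L^3)^j\Big)=o(F^2).$$

On an event of probability $1-o(1)$ we therefore have
$$\mathbb E\big[\,|f-vv^{\mathsf T}|^2\mid\mathcal G\big]\ge1-o(1)F+\tfrac12F^2\ge1-o(1).$$
The error is nonnegative elsewhere, so the theorem follows. ∎
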